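\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathcal{P}}
\newcommand{\bD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of Confidence in Distributed Mini-Batch SDCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations mini-batch SDCA needs in order to succeed with probability $1-\rho$. For smooth losses, the coefficient of $\log(1/\rho)$ in the bound of Tak\'a\v{c}, Richt\'arik and Srebro is optimal up to a constant for general samplings. For standard and distributed sampling its dependence on the spectral norm can be removed, and we prove a lower bound that matches the improved guarantee, asymptotically including its constant. For Lipschitz losses, among them the hinge loss, the last iterate needs a number of iterations \emph{polynomial} in $1/\rho$, whereas a logarithmic number suffices for serial SDCA. The upper bounds rest on a sharp, dimension-free extension of the expected separable overapproximation to all moments.
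\end{abstract}

\section{Introduction}

Stochastic dual coordinate ascent (SDCA) \cite{SSZ} trains a regularized linear predictor by optimizing one random dual variable at a time. Its mini-batch version updates $b$ variables independently, and damps the updates by a weight $\beta$ so that their sum does not overshoot \cite{TBRS}. Tak\'a\v{c}, Richt\'arik and Srebro \cite{TRS} showed that $\beta\approx1+b\sigma^2$ is enough, where $\sigma^2$ is the normalized squared spectral norm of the data, even if the data is split among machines. For $n$ examples, smooth losses and condition number $\kappa$, they guarantee duality gap $\epsilon$ with probability $1-\rho$ after
\begin{equation}\label{eq:old}
\tau\log\tfrac{\tau}{\epsilon}+\tau\log\tfrac1\rho
\quad\text{iterations, where}\quad \tau=\tfrac{n+\beta\kappa}{b}.
\end{equation}
For Lipschitz losses their guarantees are in expectation.

The weight $\beta$ comes from an expected separable overapproximation (ESO), which prevents overshooting only on average. A serial step never lowers the dual objective, but an unlucky mini-batch can, and a run of such mini-batches can undo all earlier progress. How much does this cost? Can the coefficient of $\log(1/\rho)$ in \eqref{eq:old}, which we call the \emph{price of confidence}, be lowered? Is it even finite for an SVM?

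For smooth losses we give tight answers. If nothing is assumed beyond the ESO, as in the theorems of \cite{TRS}, the price $\tau$ cannot be improved by more than a constant factor. For standard and distributed sampling, with $\beta\approx1+b\sigma^2$ and $1\ll1/\sigma^2\le b\ll n$, the price is
\[
\Theta\Big(\frac{n+\kappa}{b}\Big)\qquad\text{instead of}\qquad \frac{n+\kappa}{b}+\sigma^2\kappa .
\]
So the confidence term keeps speeding up linearly after the speedup in expectation has saturated. If also $b\sigma^2\gg1$ and $\kappa\gg n$, the price is asymptotically exactly $\kappa/(c_*b)$, for any number of machines, where
\begin{equation}\label{eq:cstar}
c_*=\min_{z>2}\frac{z\log z-z+1}{\log(z-1)}\approx1.84 .
\end{equation}
In this regime \eqref{eq:old} overstates the price by the factor $c_*\beta$.

For Lipschitz losses the price is infinite. With all other parameters fixed, the last iterate needs $\rho^{-\Theta(1/\beta)}$ iterations in the worst case, while serial SDCA needs $O(\log(1/\rho))$. At high confidence, mini-batching thus causes an exponential slowdown. Polynomial tails appear as soon as the nominal speedup $b/\beta$ exceeds two. They disappear if steps that lower the dual objective are discarded.

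Earlier high-probability bounds for coordinate methods \cite{RT14,LX,RT16,TTR} multiply the whole leading term by a function of $1/\rho$. The same is true of what Markov's inequality gives from other ESO-based dual methods \cite{Quartz,CR}. We know of no earlier lower bound on the dependence on $\rho$ for mini-batch SDCA. The mechanism behind our examples, multiplicative noise producing power laws, is due to Kesten \cite{Kesten}. It has been studied for the stationary distribution of SGD \cite{GSZ,HM}. Durmus et al.~\cite{Durmus} showed that linear stochastic approximation with a fixed step may have only finitely many bounded moments. Here we find the worst-case number of moments over all datasets and all convex losses, and turn it into iteration complexities. The new tool is a higher-order ESO: every moment of the overshoot is at most that of a Poisson variable, with no factor depending on the dimension.

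\section{Setup and Preliminaries}

Let $X\in\R^{n\times d}$ have rows $x_i$, with $\|x_i\|\le1$ and operator norm $\|X\|^2\le n\sigma^2$, where $1/n\le\sigma^2\le1$. The primal and dual objectives are
\[
\bP(w)=\tfrac1n\textstyle\sum_i\phi_i(w^Tx_i)+\tfrac\lambda2\|w\|^2,\qquad
\bD(\alpha)=-\tfrac1n\sum_i\phi_i^*(-\alpha_i)-\tfrac\lambda2\|w_\alpha\|^2,
\]
with $w_\alpha=\frac1{\lambda n}X^T\alpha$. We write $\calG(\alpha)=\bP(w_\alpha)-\bD(\alpha)$ for the duality gap and $\epsilon_D(\alpha)=\max\bD-\bD(\alpha)$ for the dual sub-optimality. Throughout, $\epsilon,\rho\in(0,1)$.

\paragraph{Losses.} As in \cite{TRS}, the $\phi_i$ are convex and non-negative with $\phi_i(0)\le1$, so that $\epsilon_D(0)\le1$. They are either $(1/\gamma)$-smooth, in which case $\kappa=1/(\lambda\gamma)$, or $L$-Lipschitz, in which case $\kappa=4L^2/(\lambda\epsilon)$. In both cases $\tau=(n+\beta\kappa)/b$.

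\paragraph{Mini-batch SDCA (mSDCA).} Start from $\alpha^{(0)}=0$. At the current point $\alpha$, draw a fresh set $S$ of $b$ indices, and for each $i\in S$ add to $\alpha_i$ the number
\begin{equation}\label{eq:update}
h_i=\arg\max_h\big\{-\phi_i^*(-\alpha_i-h)-\tfrac{\beta}{2\lambda n}h^2-w_\alpha^Tx_i\,h\big\}.
\end{equation}

\paragraph{Samplings and weights.} Every index lies in $S$ with the same probability $p=b/n$. In \emph{distributed sampling}, $C$ machines hold $n/C$ points each, and each machine independently picks a uniformly random subset of $b/C$ of its points. This includes \emph{standard sampling}, which is the case $C=1$. A weight $\beta\ge1$ is \emph{valid} for a sampling if for all data as above
\begin{equation}\tag{ESO}\label{eq:eso}
\E\big\|\textstyle\sum_{i\in S}h_ix_i\big\|^2\le p\beta\|h\|^2\qquad\text{for all }h\in\R^n .
\end{equation}
We always assume that $\beta$ is valid. Put $\mu=b\sigma^2$. Jensen's inequality shows that a valid weight has $\beta\ge\mu$. For distributed sampling, $\beta=1+\mu$ is valid. The weights of \cite{TRS} are of the same order, and equal $(1+o(1))\mu$ when $\mu\to\infty$ and $b/n\to0$.

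\section{A Higher-Order ESO}

\subsection{Motivation}

For $h\in\R^n$ let
\[
Z=\textstyle\sum_{i\in S}h_ix_i,\qquad Q=\sum_{i\in S}h_i^2,\qquad R=\|Z\|^2/Q,
\]
with $R=0$ if $Q=0$. The ratio $R$ is the weight that this particular mini-batch would have called for. We will see that a step can lower the dual objective only if $R>2\beta$, and that it then multiplies $\epsilon_D$ by at most $(R/\beta-1)^2$. Condition \eqref{eq:eso} reads $\E[QR]\le\beta\,\E[Q]$, which says little about the tail of $R$. The matrix Chernoff inequality \cite{Tropp} does bound the tail, but with a dimensional factor. The following bound has none.

\begin{theorem}[Higher-Order ESO]\label{thm:eso}
Let $N$ be a Poisson variable with mean $\mu$. For distributed sampling with any partition of the data, any $h\in\R^n$ and any integer $k\ge0$,
\[
\E[QR^k]\le p\|h\|^2\,\E(1+N)^k .
\]
\end{theorem}

The case $k=1$ is \eqref{eq:eso} with $\beta=1+\mu$. The constant is sharp for every $k$. To see this, let $n\sigma^2$ of the points be equal unit vectors and let $h$ be their indicator. Then $Q=R$ counts the sampled ones, and its moments tend to those of $N$ as $\sigma^2,p\to0$ with $\mu$ fixed.

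\subsection{The Tail Index}

An overshoot with $R=\beta z$ multiplies the amplitude of the error by up to $z-1$. Its probability is governed by the Poisson rate function $\Lambda(y)=y\log(y/\mu)-y+\mu$. The cheapest way to amplify the error defines the \emph{tail index}
\begin{equation}\label{eq:r}
r=\min_{z>2}\frac{\Lambda(\beta z)}{\log(z-1)} .
\end{equation}
For $y\ge2\mu$ we have $\frac14y\log\frac y\mu\le\Lambda(y)\le y\log\frac y\mu$. Hence $r=\Theta(\beta\log(2\beta/\mu))$, and the minimizer lies in a fixed compact subset of $(2,\infty)$. Moreover $r\ge c_*\beta$, and $r/\beta\to c_*$ as $\beta/\mu\to1$.

\section{High-Probability Guarantees}

In this section the sampling is distributed and $\mu\ge1$. The symbols $c_0,c_1$ denote positive absolute constants. All proofs are in the appendix.

\begin{theorem}[Smooth Loss, Upper Bound]\label{thm:smoothU}
If the losses are $(1/\gamma)$-smooth, then $\Prob(\calG(\alpha^{(T)})>\epsilon)\le\rho$ whenever
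\begin{equation}\label{eq:new}
T\ge c_1\Big[\tau\log\frac\tau\epsilon+\Big(\frac nb+\frac\tau r\Big)\log\frac1\rho\Big].
\end{equation}
If $\beta\to\infty$ and $n/b=o(\tau/r)$, it suffices that
$T\ge(1+o(1))\big[\frac\tau2\log\frac\tau\epsilon+\frac\tau r\log\frac1\rho\big]$.
\end{theorem}

\begin{theorem}[Lipschitz Loss, Upper Bound]\label{thm:lipU}
If the losses are $L$-Lipschitz, each of the following holds with probability at least $1-\rho$.
\begin{enumerate}
\item[(i)] The number of $t\ge0$ with $\calG(\alpha^{(t)})>\epsilon$ is at most
$c_1\big[\tau\log\frac2\epsilon+(\frac nb+\frac\tau r)\log\frac1\rho\big]$.
\item[(ii)] $\epsilon_D(\alpha^{(t)})\le\epsilon$ for all $t\ge c_1\tau\rho^{-1/q}\log\frac2{\epsilon\rho}$. Here $q=\max\{1,c_0r\}$, and one may take $q=(\frac12-o(1))r$ as $\beta\to\infty$.
\end{enumerate}
\end{theorem}

By part (i) there are few bad iterates. Part (ii) allows them to come very late, and we show next that they do.

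\section{Lower Bounds}

Here the sampling is arbitrary. Assume that $\ell=n\sigma^2$ is an integer. The \emph{cluster data} has a set $U$ of $\ell$ points equal to one unit vector. The remaining points are orthonormal and orthogonal to that vector. Fix $j\in U$ and an integer $k>2\beta$, and let
\[
\pi=\Prob(|S\cap U|=k,\ j\notin S),\qquad \pi'=\Prob(|S\cap U|=k,\ j\in S).
\]
We assume that both are positive. Each theorem below specifies a growth factor $g>1$, and we put
\[
\hat r=\log(1/\pi)/\log g .
\]

\begin{theorem}[Smooth Loss, Lower Bound]\label{thm:smoothL}
Let $\kappa\ge n$ and $\delta=\sqrt{n/(\beta\kappa)}$. Suppose that $g=(1-2\delta)k/\beta-1$ is at least $1+\delta$. There is a ridge regression problem on the cluster data such that, for all $\epsilon\le1/(16n\kappa^2)$ and all $T$,
\[
\Prob\big(\calG(\alpha^{(t)})>\epsilon\text{ for all }t\le T\big)\ \ge\ \frac{\pi\,2^{-\hat r}}{32n^2\kappa}\,\exp\Big(-\frac{(\hat r+1)T}{\tau-1}\Big).
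\]
Also, $\E[\epsilon_D(\alpha^{(t)})^q]\to\infty$ as $t\to\infty$ for every $q>\hat r/2$.
\end{theorem}

The bound covers all iterates at once, so returning the one with the smallest gap does not help.

\begin{theorem}[Lipschitz Loss, Lower Bound]\label{thm:lipL}
Let $g=k/\beta-1$ and $s_*=\frac{g-1}{256g^2(g+1)}$.
\begin{enumerate}
\item[(i)] For every large $T$ there are labels $y_i\in[0,1]$ such that, on the cluster data with $\phi_i(z)=|z-y_i|$, with probability at least $\frac12\min\{\pi,\pi'\}\,T^{-\hat r}$,
\[
\bP(w_{\alpha^{(T)}})-\min\bP\ge\frac{(\ell-2)s_*}{\lambda n^2}
\qquad\text{and}\qquad
\epsilon_D(\alpha^{(T)})\ge\frac{s_*^2}{2\lambda n^2}.
\]
\item[(ii)] Suppose that $\lambda n\le\beta/2$ and that $\Prob(S\cap U=\{i\})>0$ for all $i\in U$. There are $\epsilon,c>0$, not depending on $T$, with the following property. For every large $T$ there is an SVM, $\phi_i(z)=\max\{0,1-z\}$, whose primal and dual sub-optimalities at time $T$ both exceed $\epsilon$ with probability at least $c\,T^{-\hat r}$.
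\end{enumerate}
\end{theorem}

The parameters $n,b,\sigma^2,\lambda,\beta$ stay fixed as $T$ grows. Only one label in (i), or the length of one example in (ii), depends on $T$. The constants in (ii) may be much smaller than those in (i).

\section{Tightness for Specific Sampling Distributions}

For a smooth problem, let $T(\epsilon,\rho)$ be the least $T$ with $\Prob(\calG(\alpha^{(T)})>\epsilon)\le\rho$. The price of confidence is
\[
\Pi=\sup\ \limsup_{\rho\to0}\frac{T(\epsilon,\rho)}{\log(1/\rho)},
\]
where the supremum is over $\epsilon$ and over all data and losses with the given parameters. Bound \eqref{eq:old} says that $\Pi\le\tau$,\footnote{The proof in \cite{TRS} quotes a lemma about monotone sequences. The errors are not monotone, but \eqref{eq:old} follows from their bound in expectation by Markov's inequality.} and Theorem~\ref{thm:smoothL} says that $\Pi\ge(\tau-1)/(\hat r+1)$.

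For $1$-Lipschitz losses, let $T_{\rm Lip}(\epsilon,\rho)$ be the least $T_0$ such that $\Prob(\epsilon_D(\alpha^{(T)})>\epsilon)\le\rho$ for all $T\ge T_0$ and all problems with the given parameters.

\begin{corollary}[Standard and Distributed Sampling]\label{cor:tight}
Consider distributed sampling, with $n\sigma^2$ a multiple of $C$, $\mu\ge1$ and $\beta\le\min\{b,n\sigma^2\}/20$.
\begin{enumerate}
\item[(i)] $\Pi=\Theta(n/b+\tau/r)$. For fixed small $\epsilon$ and $\rho\to0$, $T_{\rm Lip}(\epsilon,\rho)=\rho^{-\Theta(1/r)}$.
\item[(ii)] Let $\beta\to\infty$ and $\beta=o(\min\{b,n\sigma^2\})$. Then the exponent of $1/\rho$ in $T_{\rm Lip}$ lies between $(1-o(1))/r$ and $(2+o(1))/r$. If also $n/b=o(\tau/r)$, then $\Pi=(1+o(1))\,\tau/r$.
\end{enumerate}
\end{corollary}

\paragraph{The weights of \cite{TRS}.} Here $r=\Theta(\beta)$, so $\Pi=\Theta((n+\kappa)/b)$. The conditions in (ii) become $1\ll1/\sigma^2\ll b\ll n\ll\kappa$, and then
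\[
\Pi=\frac{1+o(1)}{c_*\,b\lambda\gamma}.
\]
The number of machines does not appear, so the finding of \cite{TRS} that distribution costs almost nothing extends to the tails. In the same regime, Theorem~\ref{thm:smoothL} and Lemma~\ref{lem:moment} show that the moments of $\epsilon_D$ stay bounded on all problems up to order $(c_*/2+o(1))\,b\sigma^2$, and no further. Inflating $\beta$ within the range of the corollary slows down convergence and lowers $\Pi$ by at most a factor $O(\log(2\beta/\mu))$.

\paragraph{A sampling for which \eqref{eq:old} is tight.} Let $1/\sigma^2\ge25$ be an integer, and let $\mu\ge1$, $b\le\ell/2$ and $\kappa\ge64n$. Split the indices into blocks of size $\ell$, one of them $U$. With probability $1-\sigma^2$ use standard sampling. Otherwise pick a random block and take all $b$ points uniformly from it. Since $R\le b$ always, the weight $\beta=1+2\mu$ is valid. Now take $k=b$. Then $\pi\ge\sigma^4/2\ge\sigma^5$ and $g\ge1/(4\sigma^2)-1\ge1/\sigma$, so $\hat r\le5$. Therefore
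\[
(\tau-1)/6\le\Pi\le\tau ,
\]
however large $\beta$ is. An improvement such as \eqref{eq:new} must use more than \eqref{eq:eso}.

\section{Comparison with Serial SDCA}

Call the method \emph{guarded} if it discards every step that would lower $\bD$. Such a test appears in \cite{RT16,TBRS}. It adds one scalar to the vector that each machine sends.

\begin{theorem}[Guarded mSDCA]\label{thm:guard}
For any sampling and any valid weight, guarded mSDCA satisfies \eqref{eq:new} and Theorem~\ref{thm:lipU}(i) with the term $\tau/r$ removed. For Lipschitz losses, $\Prob(\epsilon_D(\alpha^{(T)})>\epsilon)\le\rho$ whenever $T\ge c_1[\tau\log\frac2\epsilon+\frac nb\log\frac1\rho]$.
\end{theorem}

The guard never acts when $\beta\ge b/2$, because then $R\le2\beta$. In particular the theorem covers serial SDCA, where $b=\beta=1$. Its price of confidence is therefore $O(n)$, whatever the condition number. In the setting of Corollary~\ref{cor:tight} with the weights of \cite{TRS}, and for small enough $\rho$, unguarded mSDCA thus needs \emph{more} iterations in the worst case than serial SDCA. This happens for smooth losses when $\kappa\gg nb$, and for Lipschitz losses at every small enough $\epsilon$.

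The threshold $b/2$ is exact. For distributed sampling with $b<n\sigma^2$ and any valid $\beta<b/2$, Theorem~\ref{thm:lipL}(i) applies with $k=b$, and $T_{\rm Lip}$ grows polynomially in $1/\rho$.

Two questions remain open. Our exponents for $T_{\rm Lip}$ differ by a factor of two. Also, Theorem~\ref{thm:lipL} concerns the last iterate, and we do not determine the tail of the averaged iterate that \cite{TRS} also analyzes.

\appendix

\section{Technical Results}

We rescale the dual. Let $K=XX^T$, $\psi_i(a)=\lambda n\,\phi_i^*(-a)$, $\psi(\alpha)=\sum_i\psi_i(\alpha_i)$ and
\[
F(\alpha)=-\lambda n^2\bD(\alpha)=\tfrac12\alpha^TK\alpha+\psi(\alpha),\qquad \Gamma=\lambda n^2\calG(\alpha).
\]
Each $\psi_i$ is $\nu$-strongly convex, where $\nu=n/\kappa$ for smooth losses and $\nu=0$ otherwise. For smooth losses $1/\tau=p\nu/(\beta+\nu)$.

Fix a feasible $\alpha$ and define $h_i$ by \eqref{eq:update} for all $i$. It minimizes $\psi_i(\alpha_i+h)+(K\alpha)_ih+\frac\beta2h^2$. Put
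\[
a_i=\psi_i(\alpha_i)-\psi_i(\alpha_i+h_i)-(K\alpha)_ih_i,\qquad
A=\textstyle\sum_{i\in S}a_i,\qquad \bar A=\sum_{i=1}^na_i .
\]
Let $\xi=F(\alpha)-F_0$ for a constant $F_0\le\min F$, and let $\xi^+$ be its value after one iteration. Unless stated otherwise $F_0=\min F$, so that $\xi=\lambda n^2\epsilon_D\le\Gamma$.

The first lemma restates the one-step analysis of \cite{SSZ,TRS}.

\begin{lemma}[One iteration]\label{lem:step}
\begin{enumerate}
\item[(a)] $a_i\ge(\beta+\nu/2)h_i^2$ and $\xi^+=\xi-A+\frac12\|Z\|^2$. Also $\xi\ge\theta A-\frac{\theta^2}2\|Z\|^2$ for all $\theta\in[0,1]$.
\item[(b)] Let $\Delta=p(\bar A-\frac\beta2\|h\|^2)$. Then $\E\xi^+\le\xi-\Delta$ and $p\bar A/2\le\Delta\le p\bar A$.
\item[(c)] For smooth losses $\Delta\ge\Gamma/\tau$, and so $\calG\le\tau\epsilon_D$. For Lipschitz losses $\Delta\ge\Gamma/(2\tau)$ whenever $\calG\ge\epsilon$.
\end{enumerate}
\end{lemma}

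\begin{proof}
The bound on $a_i$ holds because $h_i$ minimizes a $(\beta+\nu)$-strongly convex function. Taking a fraction $\theta$ of the step changes $F$ by at most $-\theta A+\frac{\theta^2}2\|Z\|^2$, with equality at $\theta=1$. This gives (a), and (b) follows from \eqref{eq:eso}.

For (c), take $-u_i\in\partial\phi_i(w_\alpha^Tx_i)$. By Fenchel's equality, $\Gamma=\psi(\alpha)-\psi(u)-\langle K\alpha,u-\alpha\rangle$. Comparing $h$ with the step $s(u-\alpha)$, where $s=1/(p\tau)\le1$, gives
\[
\Delta/p\ge s\Gamma+\tfrac12\big(\nu s(1-s)-\beta s^2\big)\|u-\alpha\|^2 .
\]
For smooth losses the last term vanishes. For Lipschitz losses $\|u-\alpha\|^2\le4L^2n$ and $s\le n/(\beta\kappa)$, so it is at least $-s\lambda n^2\epsilon/2\ge-s\Gamma/2$.
\end{proof}

By (a) and (b), $\xi=0$ forces $h=0$. Call $q\ge1$ \emph{admissible} if, for every $\alpha$ and $F_0$ with $\xi>0$,
\begin{equation}\label{eq:adm}
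\E(\xi^+/\xi)^q\le1-\tfrac1{15}\min\{p,\ qp\bar A/\xi\}.
\end{equation}

\begin{lemma}[Contraction of moments]\label{lem:moment}
\begin{enumerate}
\item[(a)] The exponent $q=1$ is admissible. For guarded mSDCA every $q\ge1$ is admissible.
\item[(b)] Consider distributed sampling with $\mu\ge1$, and let $\delta\in(0,1)$. If $\beta\ge\beta_0(\delta)$, every $q\in[1,(1-\delta)r/2]$ is admissible. For every $\beta$, every $q\in[1,\max\{1,c_0r\}]$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $q=1$ is Lemma~\ref{lem:step}(b). We may assume $h\ne0$. Call $S$ \emph{good} if $\|Z\|^2\le\frac32A$, and \emph{bad} otherwise. Let $\hat q=\max\{1,\min\{q,\xi/\bar A\}\}$. A good set has $\xi^+\le\xi-A/4$. Either $\hat q=1$ or $\hat qA/\xi\le1$, and $e^{-t/4}\le1-t/5$ on $[0,1]$. Hence
\begin{equation}\label{eq:good}
(\xi^+/\xi)^q\le1-\hat qA/(5\xi)\qquad\text{for good }S .
\end{equation}
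By \eqref{eq:eso}, $\E[A\mathbf 1_{\rm bad}]\le\frac23\E\|Z\|^2\le\frac23p\bar A$. With the guard, bad sets have $\xi^+\le\xi$. So $\E(\xi^+/\xi)^q\le1-\hat qp\bar A/(15\xi)$, which proves (a).

For (b), put $B=\beta Q\le A$ and $z=R/\beta$, so that $\|Z\|^2=zB$. A bad set has $z>3/2$ and $A\le zB$. Lemma~\ref{lem:step}(a) with $\theta=1/z$ shows that $\omega=B/(2z\xi)$ is at most $1$. Moreover
\[
\xi^+/\xi\le1+(z/2-1)B/\xi=1-\omega+\omega(z-1)^2 .
\]
By convexity of $t\mapsto t^q$,
\begin{equation}\label{eq:bad}
(\xi^+/\xi)^q\le1+(z-1)^{2q}B/\xi\qquad\text{for bad }S .
\end{equation}

Let $\Prob^*$ be the law of $S$ reweighted by $Q/\E Q$. Summing Theorem~\ref{thm:eso} over $k$ gives $\E^*e^{tR}\le\exp(t+\mu(e^t-1))$ for $t\ge0$. With $t=\log(y/\mu)$ and $\mu\ge1$, we get $\Prob^*(R\ge y)\le ye^{-\Lambda(y)}$ for $y\ge\mu$. By \eqref{eq:r}, $(z-1)^{2q}\le e^{(1-\delta)\Lambda(R)}$ whenever $z>3/2$. For $y\ge3\mu/2$ we have $\Lambda(y)\ge y/14$ and $\Lambda(y+1)\le\Lambda(y)+\log(y+1)$. Cutting the range of $R$ into unit intervals, we obtain
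\[
\E^*\big[(z+(z-1)^{2q})\mathbf 1_{z>3/2}\big]\le\varepsilon:=\sum_{y\in\frac32\beta+\{0,1,\dots\}}2y(y+1)e^{-\delta y/14}.
\]
For fixed $\delta$, $\varepsilon\to0$ as $\beta\to\infty$. Since $\E B\le p\bar A$,
\begin{equation}\label{eq:badmass}
\E\big[(A+(z-1)^{2q}B)\mathbf 1_{\rm bad}\big]\le\varepsilon\,p\bar A .
\end{equation}
Combining \eqref{eq:good}, \eqref{eq:bad} and \eqref{eq:badmass},
\[
\E(\xi^+/\xi)^q\le1-\big(\hat q(1-\varepsilon)/5-\varepsilon\big)p\bar A/\xi .
\]
This implies \eqref{eq:adm} once $\varepsilon\le1/12$. Finally, $r$ is bounded for $\beta<\beta_0(1/2)$. Choose $c_0\le1/4$ so small that $c_0r\le1$ in that range.
\end{proof}

The next lemma gains a factor of two over Lemma~\ref{lem:step} when $\beta$ is large compared with $1+\nu$. For the deterministic proximal gradient method this factor is known \cite{THG}.

\begin{lemma}[Sharper expected progress]\label{lem:two}
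For smooth losses and distributed sampling,
$\xi-\E\xi^+\ge\frac{2\beta+\nu-1}{\beta+\nu}\cdot\frac\xi\tau$.
\end{lemma}

\begin{proof}
Let $v=\alpha^*-\alpha$, where $\alpha^*$ minimizes $F$. Put
\[
\Sigma=\bar A-(\beta+\nu/2)\|h\|^2\ge0,\qquad \Theta=\|h\|^2-h^TKh/(n\sigma^2+\nu)\ge0 .
\]
Strong convexity of $\psi$ at $\alpha+h$, where it has the subgradient $-K\alpha-\beta h$, gives
\begin{align*}
\xi&\le\bar A+\beta\langle h,v-h\rangle-\tfrac\nu2\|v-h\|^2-\tfrac12v^TKv\\
&\le\Sigma+\tfrac12(\beta+\nu)^2h^T(K+\nu I)^{-1}h
\ \le\ \Sigma+\tfrac{(\beta+\nu)^2}{2\nu}\Theta .
\end{align*}
The second inequality maximizes over $v$, and the third uses $K\preceq n\sigma^2I$.

The proof of Theorem~\ref{thm:eso} shows that $\E\|Z\|^2\le p^2h^TKh+p\|h\|^2$. Also $p(n\sigma^2+\nu)\le2\beta+\nu-1$. Hence $\xi-\E\xi^+\ge p\Sigma+\frac p2(2\beta+\nu-1)\Theta$. Comparing the two bounds proves the lemma, because $\nu(2\beta+\nu-1)\le(\beta+\nu)^2$.
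\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:eso}}

The case $k=0$ is an equality, so let $k\ge1$.

\emph{Passing to independent draws.} We use Hoeffding's comparison \cite{Hoeffding}. On each machine draw $b/C$ independent uniform indices, and call the draws of all machines $i_1,\dots,i_b$. On each machine, complete the set of drawn indices to size $b/C$ by adding uniformly random other points. The resulting set $S$ has the distributed law. By symmetry, given $S$, each of its elements was drawn once on average. So $(Z,Q)$ is the conditional expectation of
\[
(\tilde Z,\tilde Q)=\textstyle\sum_m(h_{i_m}x_{i_m},\,h_{i_m}^2).
\]
The function $\|Z\|^{2k}/Q^{k-1}$, set to $0$ at the origin, is convex on $\{\|Z\|^2\le bQ\}$. Indeed $t^k/Q^{k-1}$ is jointly convex and increases in $t$. It therefore suffices to bound $\E[\|\tilde Z\|^{2k}/\tilde Q^{k-1}]$.

Let $V$ have rows $x_{i_m}$ and let $u=(h_{i_m})_m$, so that $\tilde Z=V^Tu$ and $\tilde Q=\|u\|^2$. Let $Y_m=x_{i_m}x_{i_m}^T$ and $H=V^TV=\sum_mY_m$. Jensen's inequality over the spectrum of $VV^T$ gives
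\[
\|\tilde Z\|^{2k}/\tilde Q^{k-1}\le u^T(VV^T)^ku=\tilde Z^TH^{k-1}\tilde Z .
\]
The $Y_m$ are independent, $0\preceq Y_m\preceq I$, and $\sum_m\E Y_m=pX^TX\preceq\mu I$.

\emph{Splitting $H$ by levels.} Let $\calH$ be the space of $\R^d$-valued functions of $(i_1,\dots,i_b)$, with inner product $\E[f^Tf']$. Let $E_m$ average over $i_m$, and let $D_m=1-E_m$. For $J\subseteq\{1,\dots,b\}$, let $\calH_J$ be the range of $\prod_{m\in J}D_m\prod_{m\notin J}E_m$. These spaces form an orthogonal decomposition of $\calH$ \cite{ES}. \emph{Level} $l$ is the sum of those with $|J|=l$.

Multiplication by $Y_m$ commutes with $E_{m'}$ for $m'\ne m$. Following the creation and annihilation representation of the Poisson law \cite{HP}, write multiplication by $H$ as $H_++H_0+H_+^*$, where
\[
H_+=\textstyle\sum_mD_mY_mE_m,\qquad H_0=\sum_m(E_mY_mE_m+D_mY_mD_m).
\]
The operator $H_0$ preserves $\calH_J$ and acts on it as $\sum_{m\notin J}\E Y_m+\sum_{m\in J}D_mY_mD_m$. Its norm on level $l$ is thus at most $\mu+l$.

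The operator $H_+$ maps level $l$ to level $l+1$. For $f=\sum_{|J|=l}f_J$, the component of $H_+f$ in $\calH_{J'}$ is $\sum_{m\in J'}D_mY_mf_{J'\setminus\{m\}}$. By Cauchy--Schwarz,
\[
\|H_+f\|^2\le(l+1)\sum_{|J|=l}\sum_{m\notin J}\|Y_mf_J\|^2\le(l+1)\mu\|f\|^2 .
\]
The last step uses $Y_m^2\preceq Y_m$ and the fact that $f_J$ does not depend on $i_m$.

\emph{Comparing with the Poisson law.} Let $[f]$ be the sequence of the norms of the levels of $f$. We have shown that $[Hf]\le M[f]$ entrywise, where $M$ is the symmetric tridiagonal matrix with
\[
M_{ll}=\mu+l,\qquad M_{l,l+1}=\sqrt{(l+1)\mu}\qquad(l\ge0).
\]
The monic orthogonal polynomials of the Poisson law, the Charlier polynomials, satisfy $tP_l=P_{l+1}+(\mu+l)P_l+l\mu P_{l-1}$ \cite{Chihara}. So $M$ is the matrix of multiplication by $N$ in their orthonormal basis. In this basis $N$ itself has coordinates $\mathbf n=(\mu,\sqrt\mu,0,\dots)$.

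The vector $\tilde Z$ has only levels $0$ and $1$. Their squared norms are $p^2\|X^Th\|^2\le p\mu\|h\|^2$ and at most $p\|h\|^2$. Thus $[\tilde Z]\le\sqrt{p/\mu}\,\|h\|\,\mathbf n$, and
\[
\E[\tilde Z^TH^{k-1}\tilde Z]\le\tfrac p\mu\|h\|^2\,\mathbf n^TM^{k-1}\mathbf n=\tfrac p\mu\|h\|^2\,\E N^{k+1}=p\|h\|^2\,\E(1+N)^k .
\]

\subsection{Proof of Theorem \ref{thm:smoothU}}

By Lemma~\ref{lem:step}, $p\bar A/\xi\ge1/\tau$ and $\calG\le\tau\epsilon_D$. So for admissible $q\le p\tau$, Markov's inequality gives
\[
\Prob(\calG(\alpha^{(T)})>\epsilon)\le(\tau/\epsilon)^q\exp\big(-qT/(15\tau)\big).
\]
Take $q=\min\{p\tau,\max\{1,c_0r\}\}$. Then $\tau/q\le n/b+\tau/(c_0r)$, which proves \eqref{eq:new}.

For the second claim, fix $\delta\in(0,1)$ and let $q=(1-\delta)r/2$. The hypothesis gives $q/(p\tau)\to0$, and hence $\nu/\beta\to0$. We show that
\begin{equation}\label{eq:sharp}
\E(\xi^+/\xi)^q\le1-(2-o(1))\,q/\tau .
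\end{equation}
If $p\bar A\ge30\xi/\tau$, this follows from \eqref{eq:adm}. Otherwise $qA/\xi\le30q/(p\tau)=o(1)$ for every $S$. Put $W=q(\xi^+-\xi)/\xi$, so that $W\ge-qA/\xi$. For good $S$ we have $W\le0$, and
\[
(\xi^+/\xi)^q\le e^W\le1+W+W^2/2\le1+W+o(1)\,qA/\xi .
\]
For bad $S$, \eqref{eq:bad} gives $(\xi^+/\xi)^q\le1+W+(qA+(z-1)^{2q}B)/\xi$. By \eqref{eq:badmass} and $p\bar A/\xi<30/\tau$,
\[
\E(\xi^+/\xi)^q\le1+\E W+o(q/\tau).
\]
Lemma~\ref{lem:two} gives $\E W\le-(2-o(1))q/\tau$, which proves \eqref{eq:sharp}. Now apply Markov's inequality as before, and let $\delta\to0$ slowly.

\subsection{Proof of Theorems \ref{thm:lipU} and \ref{thm:guard}}

For Theorem~\ref{thm:lipU}(i), choose $F_0$ so that $\xi=\lambda n^2(\epsilon_D+\epsilon)$. When $\calG>\epsilon$ we have $\xi\le2\Gamma$, and Lemma~\ref{lem:step} gives $p\bar A/\xi\ge1/(4\tau)$. Let $n_t$ count the times before $t$ at which $\calG>\epsilon$. For admissible $q\le p\tau$, the process $\xi_t^q\exp(qn_t/(60\tau))$ is a supermartingale. Since $\xi_t\ge\lambda n^2\epsilon$,
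\[
\Prob(n_\infty>m)\le(2/\epsilon)^q\exp\big(-qm/(60\tau)\big).
\]
Choose $q$ as in the proof of \eqref{eq:new}.

For (ii), the stated values of $q$ are admissible by Lemma~\ref{lem:moment}. Apply (i) with accuracy $\epsilon'=\epsilon(\rho/2)^{1/q}$ and failure probability $\rho/2$. This multiplies $\tau$ by at most $2\rho^{-1/q}$. So, with probability at least $1-\rho/2$, some iterate has $\epsilon_D\le\epsilon'$ within $O(\tau\rho^{-1/q}\log\frac2{\epsilon\rho})$ iterations. The process $\epsilon_D^q$ is a non-negative supermartingale. By the maximal inequality, after the first such iterate it ever exceeds $\epsilon^q$ with probability at most $(\epsilon'/\epsilon)^q=\rho/2$.

For Theorem~\ref{thm:guard}, every $q\ge1$ is admissible. Take $q=p\tau$ in the proofs of \eqref{eq:new} and of (i). The last claim follows because $\epsilon_D$ never increases.

\subsection{Proof of Theorem \ref{thm:smoothL}}

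Take $\phi_i(z)=(z-y_i)^2/(2\gamma)$, with $y_i=\sqrt{2\gamma}$ on $U$ and $y_i=0$ elsewhere. The variables outside $U$ stay at their optimal value $0$. On $U$ let $e=\alpha-\alpha^*$ and $s=\sum_{i\in U}e_i$. Then
\[
\xi=\tfrac12(s^2+\nu\|e\|^2),\qquad h_i=-\frac{s+\nu e_i}{\beta+\nu},\qquad \alpha_i^*=\frac{\lambda n\sqrt{2\gamma}}{\ell+\nu}.
\]
Initially $e_i=s_0/\ell$ for all $i\in U$. Since $\nu\le1$, we have $s_0^2\ge\lambda n^2/(2\kappa)$. Note that $\delta^2=\nu/\beta$.

\emph{Amplification.} The inequality $\nu\|e\|_\infty\le\delta|s|$ holds initially, because $\ell>\beta$. Suppose that it holds and that $|S\cap U|=k$. Then
\[
|s^+|\ge\Big(\frac{k(1-\delta)}{\beta(1+\delta^2)}-1\Big)|s|\ge g|s|,\qquad
\nu\|e^+\|_\infty\le(\delta+\delta^2)|s|\le\delta|s^+| ,
\]
so it holds again. With probability $\pi^J$, each of the first $J$ mini-batches contains $k$ points of $U$ and misses $j$. On this event $|s_t|\ge g^t|s_0|$, and so $\epsilon_D\ge g^{2t}/(4\kappa)>\epsilon$, for all $t\le J$. This already proves the claim about moments.

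\emph{Slow recovery.} Let $\zeta=1-1/\tau$ and $J=\lceil\log_g(2\zeta^{-T})\rceil$. Condition on any outcome of the first $J$ steps in the event above. Consider $m=s/\ell-e_j$. The term $s$ cancels in its expected update, so $\E m^+=\zeta m$. Also $m^2\le\|e\|^2\le2\xi/\nu$. Hence $\calG\le\epsilon$ implies $|m|\le m_\epsilon:=\sqrt{2\lambda n\kappa\epsilon}$.

Since $e_j$ has not moved and $g^J\ge2$, we have $|m_J|\ge|s_J|/(2\ell)$. Therefore
\[
\zeta^T|m_J|\ge|s_0|/\ell\ge\sqrt{\lambda/(2\kappa)}\ge2m_\epsilon,\qquad
\xi_J\le\tfrac12(1+\ell/\beta)s_J^2\le4\ell^3m_J^2 .
\]
Let $\mathcal E$ be the event that $\calG>\epsilon$ at all times $J,\dots,J+T$. Stop the martingale $\zeta^{-t}m_{J+t}$ when $\calG\le\epsilon$ or when $t=T$. This gives $\zeta^T|m_J|\le m_\epsilon+\E[|m_{J+T}|\mathbf 1_{\mathcal E}]$. Lemma~\ref{lem:step} gives $\E m_{J+T}^2\le2\zeta^T\xi_J/\nu$. By Cauchy--Schwarz,
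\[
\Prob(\mathcal E)\ge\frac{\zeta^{2T}m_J^2/4}{8\zeta^T\ell^3m_J^2/\nu}\ge\frac{\zeta^T}{32n^2\kappa}.
\]
Multiply by $\pi^J\ge\pi\,2^{-\hat r}\zeta^{\hat rT}$ and use $\zeta\ge e^{-1/(\tau-1)}$.

\subsection{Proof of Theorem \ref{thm:lipL}}

Both problems decouple into the cluster and the remaining points, and we look only at the cluster. We first analyze a recursion common to both. Let $m>0$ be a constant, and let
\[
\eta=\frac{m\beta(g-1)}{64gT}.
\]
Allow $x_j$ to have length $\chi\in[\frac12,1]$. Suppose that, as long as no variable leaves its feasible interval, the updates are
\begin{equation}\label{eq:kesten}
h_i=-\frac s\beta\quad(i\ne j),\qquad h_j=\frac{\eta-\chi s}\beta,\qquad
s^+=\Big(1-\frac{\tilde N}\beta\Big)s+\frac{\chi\eta}\beta\mathbf 1_{j\in S}.
\end{equation}
Here $\tilde N=\sum_{i\in S\cap U}\|x_i\|^2$ has mean $\tilde\mu\ge2p$. Suppose also that, at a time $t_0$ not depending on $T$,
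\begin{equation}\label{eq:start}
|s_{t_0}|\le m\tilde\mu/64,\quad\text{and each $\alpha_i$, $i\in U$, is at distance $\ge m$ from the ends of its interval.}
\end{equation}
We claim that for large $T$ we then have $|s_T|\ge ms_*$, with probability at least $\frac12\min\{\pi,\pi'\}T^{-\hat r}$. We run \eqref{eq:kesten} without constraints, and check that on our event no variable moves by as much as $m$.

\emph{Waiting.} Condition \eqref{eq:eso} with $h_i=\|x_i\|\mathbf 1_{i\in U}$ gives $\E\tilde N^2\le\beta\tilde\mu$. Hence $\E|1-\tilde N/\beta|\le(1-\tilde\mu/\beta)^{1/2}\le1-\tilde\mu/(2\beta)$, and
\[
\E|s_t|\le\big(1-\tilde\mu/(2\beta)\big)^{t-t_0}|s_{t_0}|+\eta .
\]
Let $J=\lfloor\log_gT\rfloor$ and $t_1=T-J-1$. For large $T$, $\E|s_{t_1}|\le2\eta$. Between $t_0$ and $t_1$, each variable moves by at most $\sum_t(|s_t|+\eta)/\beta$. This sum has expectation at most $m/32+2T\eta/\beta\le m/16$. So with probability at least $1/2$, the sum is at most $m/4$ and $|s_{t_1}|\le8\eta$.

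\emph{Seeding.} Require the next mini-batch to contain $k$ points of $U$, and to contain $j$ exactly when $|s_{t_1}|<\eta/(4k)$. This has probability at least $\min\{\pi,\pi'\}$. In both cases \eqref{eq:kesten} gives $\eta/(4k)\le|s_{t_1+1}|\le8g\eta$.

\emph{Amplification.} Require each of the last $J$ mini-batches to contain $k$ points of $U$ and to miss $j$. This has probability $\pi^J\ge T^{-\hat r}$. Each of them multiplies $s$ by $-g$, so
\[
|s_T|\ge\frac Tg\cdot\frac\eta{4k}=ms_* .
\]
In the last $J+1$ steps each variable moves by at most $\sum_{i=0}^J9g^i\eta/\beta\le9m/64$. The total movement is less than $m$, which proves the claim.

\emph{Absolute loss.} Let $y_j=\eta/(\lambda n)$ and let all other labels be $0$. The feasible intervals are $[-1,1]$. Then \eqref{eq:kesten} holds with $\chi=1$ and $s=\sum_{i\in U}\alpha_i$, and \eqref{eq:start} holds with $t_0=0$ and $m=1$. The component of $w_\alpha$ along the cluster is $s/(\lambda n)$. So $\bP(w_\alpha)-\bP(0)\ge(\ell-2)|s|/(\lambda n^2)$. Also $F=\frac12s^2-\eta\alpha_j$ has minimum $-\eta$, so $F-\min F\ge s^2/2$. This proves (i).

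\emph{Hinge loss.} Shorten $x_j$ to length $\chi=1-\eta/(\lambda n)$. The feasible intervals are $[0,1]$, and \eqref{eq:kesten} holds with $s=\sum_{i\in U}\|x_i\|\alpha_i-\lambda n$. It remains to reach \eqref{eq:start}.

First take $\chi=1$, and let the initial mini-batches meet $U$ in single points, in cyclic order. We have $\beta>1$, because $\pi>0$ implies $\E\tilde N^2>\tilde\mu$. Then $s_t=-\lambda n(1-1/\beta)^t$. The variables never decrease, and they are all positive after one cycle. Since $\ell>2\beta$, they stay below
\[
\frac{\lambda n/\beta}{1-(1-1/\beta)^\ell}\le\frac{1/2}{1-e^{-2}}<0.6 .
\]
So for some $m>0$ and $t_0$, \eqref{eq:start} holds with strict inequalities. By continuity it holds after the same mini-batches when $\chi$ is close to $1$, that is, for all large $T$. These $t_0$ steps have a positive probability that does not depend on $T$.

The component of the optimum $w^*$ along the cluster lies in $[1,1/\chi]$, and that of $w_\alpha$ is $1+s/(\lambda n)$. So $|s_T|\ge ms_*$ gives $\|w_\alpha-w^*\|\ge ms_*/(2\lambda n)$ for large $T$. Both sub-optimalities are at least $\frac\lambda2\|w_\alpha-w^*\|^2$. This proves (ii).

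\subsection{Proof of Corollary \ref{cor:tight}}

The upper bounds are Theorems~\ref{thm:smoothU} and \ref{thm:lipU}. For the lower bounds, place $\ell/C$ points of $U$ on each machine. By symmetry $\pi'=\pi k/(\ell-k)$. We claim that, if $k/b+k/\ell<1$,
\begin{equation}\label{eq:pi}
\pi\ge\frac{\mu^k}{k!}\Big(1-\frac kb-\frac k\ell\Big)^k\Big(1-\frac\ell{n-b}\Big)^b .
\end{equation}
Think of $S$ as filling $b$ slots without replacement, $b/C$ on each machine. There are $b\ell/C$ pairs formed by a slot and a point of $U$ on the same machine. Choose $k$ pairs in turn, avoiding $j$ and all slots and points already used. Each time at least $\frac{b\ell}C(1-\frac kb-\frac k\ell)$ pairs are available. A set of $k$ such pairs is realized with probability at least $(C/n)^k$. Each remaining slot then misses $U$ with conditional probability at least $1-\ell/(n-b)$. The resulting events are disjoint for different unordered sets of pairs, which gives \eqref{eq:pi}.

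For (i) take $k=\lceil4\beta\rceil$. Then $k/b+k/\ell\le1/2$, and \eqref{eq:pi} gives $\pi\ge(\mu/(2k))^ke^{-2\mu}$. In Theorem~\ref{thm:lipL} we have $g\ge3$. In Theorem~\ref{thm:smoothL} we have $g\ge2$ if $\kappa\ge64n$. In both cases $\hat r=O(\beta\log(2\beta/\mu))=O(r)$. This gives the bound on $T_{\rm Lip}$, and it gives $\Pi=\Omega(\tau/r)$ for $\kappa\ge64n$.

For $\kappa<64n$ we have $\tau/r=O(n/b)$, so it remains to show that $\Pi=\Omega(n/b)$. Take orthonormal data and the losses $(z-\sqrt{2\gamma})^2/(2\gamma)$. The gap is at least $1/n$ until index $1$ is sampled. Since $p=\mu/\ell\le1/20$, that index is missed $T$ times with probability $(1-p)^T\ge e^{-2pT}$.

For (ii) take $k=\lceil\beta z\rceil$, where $z$ attains the minimum in \eqref{eq:r}. Then $k/b$, $k/\ell$, $\sigma^2=\mu/b$ and $p=\mu/\ell$ all tend to $0$. By \eqref{eq:pi} and Stirling's formula,
\[
\log(1/\pi)\le\Lambda(k)+o(\beta)=(1+o(1))\Lambda(\beta z).
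\]
In Theorem~\ref{thm:lipL} we have $g=z-1+o(1)$. The same holds in Theorem~\ref{thm:smoothL}, because $n/b=o(\tau/r)$ and $r\ge\beta$ imply $n/\kappa\to0$. Since $z$ stays in a compact subset of $(2,\infty)$, we conclude that $\hat r\le(1+o(1))r$.

\end{document}
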